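# Nearly Tight Worst-Case Generalization Bounds for Matrix Completion via Non-negative Factorization with Arbitrary Row Constraints

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study matrix completion with hypotheses $UV^T$, where the $N$ rows of $U$ and the $M$ rows of $V$ range over two arbitrary compact subsets of $\mathbb R^K$ whose inner products lie in $[-1,1]$. Suppose that, when the other factor is known, a row of $U$ has Rademacher complexity at most $\sqrt{a/t}$ on $t$ ratings and a row of $V$ has at most $\sqrt{b/t}$, where $a,b\ge1$. For non-negative factors we bound the Rademacher complexity on any $T$ entries by $\tilde O(\sqrt{D/T})$, where
$$D=\min\{NM,\ \Lambda+(KNM\Lambda)^{1/3}\},\qquad \Lambda=Na+Mb .$$
In the worst case over constraint sets and samples, this is optimal up to logarithmic factors, for all $N,M,K$ and all $a,b$ between a logarithmic threshold and $K$. Thus learning both factors can be polynomially harder than learning either one given the other, and the cube-root term measures the largest possible gap. For signed factors we prove a weaker bound, which agrees with the one above up to logarithmic factors when $a$ and $b$ are polylogarithmic.

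**key words:** matrix completion, non-negative matrix factorization, Rademacher complexity, covering numbers, sample complexity

## 1. Introduction

A recommendation system observes a few entries of a rating matrix $X\in\mathbb R^{N\times M}$ and has to predict the rest. Factor models assign a vector $u_i\in\mathbb R^K$ to user $i$ and a vector $v_j\in\mathbb R^K$ to item $j$, and predict $\langle u_i,v_j\rangle$. With no further restriction, such a model needs about $K(N+M)$ observations [1]. In practice the vectors are constrained, most commonly by norm bounds or by non-negativity, as in non-negative matrix factorization (NMF) [2].

Moridomi, Hatano and Takimoto [3] proved that the constraints $\|u_i\|_1\le1$ and $\|v_j\|_\infty\le1$ reduce $K(N+M)$ to $N\log K+MK$. They left open the treatment of other constraints and the role of non-negativity.

Their bound has a suggestive form. If the item vectors were known, about $\log K$ ratings would suffice for each user. If the user vectors were known, about $K$ ratings would suffice for each item. So learning both factors costs no more than these two one-sided problems together. The same holds for the max-norm class, where each one-sided cost is constant and the total is $N+M$ [4].

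The one-sided problems are ordinary linear prediction, which is well understood. A general rule for combining them would therefore give bounds for all constrained factor models at once. We ask what that rule is.

Let the user vectors range over a set $\mathcal U$ and the item vectors over a set $\mathcal V$, with all predictions in $[-1,1]$. We assume no convexity, symmetry or monotonicity. Let $a,b\ge 1$ bound the one-sided complexities of a user and of an item, as defined in Section 3.1, and put
$$\Lambda=Na+Mb,\qquad D=\min\{NM,\ \Lambda+(KNM\Lambda)^{1/3}\}. \tag{1}$$

**Non-negative factors:** If $\mathcal U$ and $\mathcal V$ are non-negative, the generalization bound for $T$ observations is $\tilde O(\sqrt{D/T})$ (Theorem 2). The proof needs only $\sum_k|u_kv_k|\le1$, so it also covers the signed $L_1/L_\infty$ class of [3].

**Signed factors:** For arbitrary sets, the bound holds with $ab(N+M)$ in place of $\Lambda$ inside the cube root (Theorem 4).

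The cube-root term is necessary. For all $N,M,K$, and all $a,b$ between a constant multiple of $\ln(3NMK)$ and $K$, we construct non-negative constraint sets for which every learner needs $\Omega(D)$ observations (Theorem 5).

For $N=M$, the worst-case number of ratings per user is therefore, up to logarithms,
$$\min\{N,\ (a+b)+(K(a+b))^{1/3}\}.$$
The one-sided costs add up whenever $a+b\ge\sqrt K$, and the class of [3] lies in this regime. Below this threshold they need not. At the extreme, a user and an item can each be learnable from logarithmically many ratings, while the joint problem needs $K^{1/3}$ ratings per user.

There are two main ideas. For the upper bound, we describe a hypothesis in three rounds: a few users are given exactly, all items are fitted to those users, and all users are refitted to the approximate items. For the lower bound, we attach a random key to each rating pattern, so that a user vector can read an item's ratings only if the two carry the same key.

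All our results are statistical. We make no claim about efficient optimization.

## 2. Related Work

Distribution-free bounds are known for the rank [1], the max-norm [4], the trace norm [5] and the $L_1/L_\infty$ constraints [3]. Each is proved using the geometry of its own class. Theorem 2 recovers the $L_1/L_\infty$ bound, though with more logarithmic factors. The paper [3] also allows constraints on the columns of $V$, which we do not treat. Work on exact recovery, such as [6], relies on incoherence and random sampling, and has sample sizes at least linear in the rank.

Generalization bounds for NMF and dictionary learning from fully observed vectors appear in [7], [8].

The closest general results are the chain rules for Gaussian complexity used in multi-task learning [9]–[11]. They have one term for the tasks and one for the shared representation. In our setting, the latter measures $\mathcal V$ as a set of Euclidean vectors and multiplies by a Euclidean Lipschitz constant of $\mathcal U$. Theorem 5 shows that this term cannot be replaced by the one-sided complexity $b$. To our knowledge, the dependence of the joint complexity on $a$, $b$ and $K$ had not been determined.

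Several ingredients are borrowed. Lemma 1 is standard in the theory of type 2 constants [12]. Lemma 3 is a variant of the optimistic bounds of Srebro, Sridharan and Tewari [13]. Reconstructing a solution from a few sampled vertices is familiar from dense graph problems [14]. Lemma 5 is the finite-dimensional Lozanovskii factorization [15], and Lemma 6 uses Maurey's empirical method [16]. The keys in Section 5 are modeled on fingerprints for equality testing [17].

## 3. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\tau=\ln(3NMK)$. The notation $\tilde O$ hides powers of $\tau$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Variables named $\sigma$ are independent uniform signs.

### 3.1 Problem Setting

The learner receives a sample $S$ of $T$ entries of $X$, whose positions $(i_t,j_t)$ are drawn independently from an unknown distribution $P$. For nonempty sets $\mathcal U,\mathcal V\subset\mathbb R^K$, the hypothesis class is
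$$\mathcal X(\mathcal U,\mathcal V)=\{(\langle u_i,v_j\rangle)_{i\in[N],j\in[M]}:\ u_i\in\mathcal U,\ v_j\in\mathcal V\}.$$

**Definition.** Let $a,b\ge1$. Nonempty compact sets $\mathcal U,\mathcal V$ form an *$(a,b)$-pair* if $|\langle u,v\rangle|\le1$ on $\mathcal U\times\mathcal V$ and, for every $t\ge1$,
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_{k=1}^t\sigma_k\langle u,v_k\rangle\Big|\le\sqrt{at}\quad\text{for all }v_1,\dots,v_t\in\mathcal V, \tag{2}$$
$$\mathbb E\sup_{v\in\mathcal V}\Big|\sum_{k=1}^t\sigma_k\langle u_k,v\rangle\Big|\le\sqrt{bt}\quad\text{for all }u_1,\dots,u_t\in\mathcal U. \tag{3}$$
The pair is *cancellation-free* if the coordinates satisfy $\sum_{k=1}^K|u_kv_k|\le1$ for all $u\in\mathcal U$ and $v\in\mathcal V$.

Every non-negative $(a,b)$-pair is cancellation-free. Passing to nonempty compact subsets preserves both properties. Ratings in $[-B,B]$ are handled by rescaling.

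### 3.2 Tools for Generalization Bounds

The empirical Rademacher complexity of a class $\mathcal X$ is
$$\hat R_S(\mathcal X)=\frac1T\,\mathbb E\sup_{\hat X\in\mathcal X}\sum_{t=1}^T\sigma_t\hat X_{i_t,j_t}.$$

**Theorem 1** ([18], [13]). *Let $\mathcal X\subset[-1,1]^{N\times M}$. Each of the following holds with probability at least $1-\delta$.*

*(i) For an $L$-Lipschitz loss with values in $[0,1]$, the expected loss of every $\hat X\in\mathcal X$ exceeds its empirical loss by at most $2L\hat R_S(\mathcal X)+C\sqrt{\ln(2/\delta)/T}$.*

*(ii) If $X\in\mathcal X$, every $\hat X\in\mathcal X$ that agrees with the sample has expected squared error at most $C\rho^2\ln^3(3T)+C\ln(2/\delta)/T$. Here $\rho$ is the maximum of $\hat R_{S'}(\mathcal X\cup-\mathcal X)$ over samples $S'$ of size $T$.*

For a nonempty set $E\subset[N]\times[M]$ of distinct positions, define
$$R_E(\mathcal U,\mathcal V)=\mathbb E\sup_{u_i\in\mathcal U,\ v_j\in\mathcal V}\ \sum_{(i,j)\in E}\sigma_{ij}\langle u_i,v_j\rangle .$$

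We use the following known facts. For (F1)–(F3), see [18], [19].

**(F1)** The expected maximum absolute value of $n$ Rademacher sums or centered Gaussians, each of variance at most $s^2$, is at most $s\sqrt{2\ln(2n)}$. A Rademacher sum $W$ of variance at most $s^2$ satisfies $\mathbb E e^{W^2/(4s^2)}\le\sqrt2$. Also $\mathbb E|W|\ge\sqrt{\mathbb EW^2/2}$.

**(F2)** (Sudakov) If a centered Gaussian process has expected supremum at most $w$, its index set contains an $\varepsilon$-net, in the canonical metric, of size at most $\exp(Cw^2/\varepsilon^2)$.

**(F3)** (Dudley) Let $\mathcal F\subset[-4,4]^E$ and $H\ge1$. Suppose that for every $\varepsilon\in[|E|^{-1/2},1]$, the set $\mathcal F$ is covered by $\exp(H/\varepsilon^2)$ Euclidean balls of radius $C\varepsilon\sqrt{|E|}$. Then $\mathbb E\sup_{f\in\mathcal F}\langle\sigma,f\rangle=O(\tau\sqrt{H|E|})$.

**(F4)** ([20]) A set of coordinates is *$\gamma$-shattered* by $\mathcal F$ if there are levels $r_i$ such that, for every sign vector $s$, some $f\in\mathcal F$ has $s_i(f_i-r_i)\ge\gamma$ on all these coordinates. Let $\mathcal F\subset[-2,2]^n$, $0<\gamma\le1$ and $d\ge1$. If every $(\gamma/4)$-shattered set has size at most $d$, then $\mathcal F$ has a sup-norm $\gamma$-cover of size at most $\exp(Cd\ln^2(3n/\gamma))$.

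**(F5)** ([4]) If $\|u\|_2\le\alpha$ on $\mathcal U$ and $\|v\|_2\le\beta$ on $\mathcal V$, then $R_E(\mathcal U,\mathcal V)\le C\alpha\beta\sqrt{(N+M)|E|}$.

**(F6)** ([21]) If a compact set $\mathcal V$ spans $\mathbb R^K$, there is a finitely supported distribution $\nu$ on $\mathcal V$ such that $\Sigma_\nu=\mathbb E_{v\sim\nu}vv^T$ satisfies $v^T\Sigma_\nu^{-1}v\le K$ for all $v\in\mathcal V$.

When predictions lie in $[-1,1]$ we have $u^T\Sigma_\nu u\le1$. So (F6), applied in the span of $\mathcal V$, and the Cauchy–Schwarz inequality show that (2) and (3) always hold with $a=b=K$.

For a finitely supported distribution $\nu$ on $\mathcal V$, let $G_\nu\sim\mathcal N(0,\Sigma_\nu)$ and put
$$\|u\|_\nu^2=u^T\Sigma_\nu u,\qquad w(\nu)=\mathbb E\sup_{u\in\mathcal U}|\langle u,G_\nu\rangle|.$$
Let $a_*$ and $b_*$ be the least non-negative numbers satisfying (2) and (3). The lemmas in this paper also hold with users and items interchanged.

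**Lemma 1.** *(i) Every $\nu$ satisfies $w(\nu)\le\sqrt{a_*}$. Hence $\mathcal U$ contains an $\varepsilon$-net for $\|\cdot\|_\nu$ of size at most $\exp(Ca_*/\varepsilon^2)$.*

*(ii) Some sequence of $4K^2$ points of $\mathcal V$ has an empirical distribution $\nu$ with $w(\nu)\ge c\sqrt{a_*}$.*

*Proof.* (i) By continuity we may assume that $\nu$ has rational weights. List its atoms with proportional multiplicities in (2), and let $t\to\infty$. The vectors $t^{-1/2}\sum_k\sigma_kv_k$ converge in law to $G_\nu$ and have bounded second moments, so the expectations converge. The net is given by (F2).

(ii) A Gaussian average is at least $\sqrt{2/\pi}$ times the corresponding Rademacher average. So some empirical distribution $\nu_0$ has $w(\nu_0)\ge c\sqrt{a_*}$. By Carathéodory's theorem, $\Sigma_{\nu_0}=\sum_kp_kv_kv_k^T$ is a convex combination of at most $2K^2$ terms. Repeat $v_k$ exactly $\lceil2K^2p_k\rceil$ times, and pad the sequence to length $4K^2$. Then $\Sigma_\nu\succeq\Sigma_{\nu_0}/2$, and Jensen's inequality gives $w(\nu)\ge w(\nu_0)/\sqrt2$. □

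The next lemma disposes of repeated observations.

**Lemma 2.** *If $R_E(\mathcal U,\mathcal V)\le\sqrt{H|E|}$ for all $E$, then $\hat R_S(\mathcal X(\mathcal U,\mathcal V))\le\sqrt{\tau H/T}$ for all $S$.*

*Proof.* Let $\xi_e$ be the sum of the signs attached to position $e$. These variables are independent and symmetric, so we may replace $\xi_e$ by $\sigma_e|\xi_e|$. Condition on the absolute values, sort them as $z_1\ge\dots\ge z_{NM}$, and put $z_{NM+1}=0$.

The weight vector equals $\sum_k(z_k-z_{k+1})\mathbf 1_{E_k}$, where $E_k$ consists of the first $k$ positions. The conditional expected supremum is therefore at most
$$\sqrt H\sum_k(z_k-z_{k+1})\sqrt k\le\sqrt H\sum_k\frac{z_k}{\sqrt k}\le\sqrt{\tau H}\,\|z\|_2 .$$
Finally, $\mathbb E\|z\|_2^2=T$. □

## 4. Generalization Bounds for Arbitrary Row Constraints

We first treat a finite set of user vectors. We then reduce the non-negative and signed cases to that one.

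### 4.1 Matrix Factorization with Finitely Many User Vectors

We begin by showing that two item vectors that agree on a random subset of the users nearly agree on all of them.

**Lemma 3.** *Let $(\mathcal U,\mathcal V)$ be an $(a,b)$-pair. Fix $I\subset[N]$ and $u_i\in\mathcal U$ for $i\in I$, and let*
$$\mathcal F=\{(\langle u_i,v-v'\rangle)_{i\in I}:v,v'\in\mathcal V\}.$$
*Let $J$ contain each element of $[N]$ independently with probability $p$. Then*
$$Z=\sup_{f\in\mathcal F}\Big(p\sum_{i\in I}f_i^2-48\sum_{i\in I\cap J}f_i^2\Big)$$
*satisfies $Z\ge0$ and $\mathbb EZ\le Cb\tau^3$.*

*Proof.* Since $0\in\mathcal F$, we have $Z\ge0$. If $d$ coordinates are $\gamma$-shattered, then (3) gives $\gamma d\le2\sqrt{bd}$, so $d\le4b/\gamma^2$.

Let $\gamma$ run over $1,\frac12,\frac14,\dots$, stopping at the first value that is at most $N^{-1/2}$. By (F4), $\mathcal F$ has a sup-norm $(\gamma/4)$-cover $\mathcal N_\gamma$ with $\ln|\mathcal N_\gamma|\le Cb\tau^2/\gamma^2$.

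For $g\in\mathcal N_\gamma$, let $A_g=\{i:|g_i|\ge3\gamma/4\}$. Then
$$\mathbb E\exp\big(p|A_g|/2-|A_g\cap J|\big)=\big[e^{p/2}(1-p+p/e)\big]^{|A_g|}\le1 .$$
By Jensen's inequality, $Z_\gamma=\max_g\big(p|A_g|/2-|A_g\cap J|\big)$ has $\mathbb EZ_\gamma\le\ln|\mathcal N_\gamma|$.

If $\|f-g\|_\infty\le\gamma/4$, then $\{i:|f_i|\ge\gamma\}\subset A_g\subset\{i:|f_i|\ge\gamma/2\}$. Hence every $f\in\mathcal F$ satisfies
$$p\,|\{i\in I:|f_i|\ge\gamma\}|\le2\,|\{i\in I\cap J:|f_i|\ge\gamma/2\}|+2Z_\gamma. \tag{4}$$
For $|x|\le2$ we have
$$x^2\le\frac1N+\sum_\gamma4\gamma^2\,\mathbf 1[|x|\ge\gamma],\qquad\sum_\gamma\gamma^2\,\mathbf 1[|x|\ge\gamma/2]\le6x^2 .$$
Multiplying (4) by $4\gamma^2$ and summing gives $Z\le1+8\sum_\gamma\gamma^2Z_\gamma$. There are $O(\tau)$ scales, which proves the claim. □

Describing every user exactly would cost $N\ln|\mathcal U|$. The following lemma avoids this cost, and it is the main step of the paper.

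**Lemma 4.** *If $(\mathcal U,\mathcal V)$ is an $(a,b)$-pair and $\mathcal U$ is finite, then*
$$R_E(\mathcal U,\mathcal V)\le C\tau\sqrt{\Lambda|E|}+C\tau^3\sqrt{NMb\ln|\mathcal U|}.$$

*Proof.* Let $I_j=\{i:(i,j)\in E\}$. If $|\mathcal U|=1$, then (3) gives $R_E\le\sum_j\sqrt{b|I_j|}\le\sqrt{Mb|E|}$. So assume $|\mathcal U|\ge2$. Fix $\varepsilon\in(0,1]$ and put
$$p=\min\Big\{1,\frac{Mb\tau^3}{\varepsilon^2|E|}\Big\}.$$

Consider any hypothesis $(u_i),(v_j)$. Draw a single set $J$ as in Lemma 3, and let $Z_j$ be the variable of that lemma for $I=I_j$. By three applications of Markov's inequality, some $J$ satisfies
$$|J|\le4pN,\qquad\sum_j|I_j\cap J|\le4p|E|,\qquad\sum_jZ_j\le Cp\varepsilon^2|E|. \tag{5}$$
When $p=1$, the last inequality holds because every $Z_j$ is zero. We now describe the hypothesis in three rounds.

*Round 1.* Record the list $\{(i,u_i):i\in J\}$. The number of possible lists is at most
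$$(1+N|\mathcal U|)^{4pN}\le\exp(CpN\tau\ln|\mathcal U|).$$

*Round 2.* For each $j$, the list determines the empirical distribution of $(u_i)_{i\in I_j\cap J}$. Lemma 1 gives an $\varepsilon$-net of $\mathcal V$ for this distribution, of size at most $\exp(Cb/\varepsilon^2)$. We fix one such net in advance for each distribution, and use a single fixed point if the index set is empty. Record the net point $\hat v_j$ nearest to $v_j$. By the definition of $Z_j$ and by (5),
$$p\sum_{(i,j)\in E}\langle u_i,v_j-\hat v_j\rangle^2\le48\varepsilon^2\sum_j|I_j\cap J|+\sum_jZ_j\le Cp\varepsilon^2|E|. \tag{6}$$

*Round 3.* All the vectors $\hat v_j$ are now known, and they lie in $\mathcal V$. For each $i$, take in the same way an $\varepsilon$-net of $\mathcal U$ for the empirical distribution of $(\hat v_j)_{j:(i,j)\in E}$. It has size at most $\exp(Ca/\varepsilon^2)$. Record the net point $\hat u_i$ nearest to $u_i$. Then
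$$\sum_{(i,j)\in E}\langle u_i-\hat u_i,\hat v_j\rangle^2\le\varepsilon^2|E|. \tag{7}$$

By (6) and (7), the vector $(\langle\hat u_i,\hat v_j\rangle)_{(i,j)\in E}$ is within $C\varepsilon\sqrt{|E|}$ of the hypothesis restricted to $E$. The number of descriptions is at most $\exp(H/\varepsilon^2)$, where
$$H=C\Big(\Lambda+\frac{\tau^4NMb\ln|\mathcal U|}{|E|}\Big).$$
Now apply (F3). □

### 4.2 Matrix Factorization with Non-negative Factors

The absence of cancellation is used twice. First, it gives both factors an $L_1$ bound.

**Lemma 5.** *The coordinates of a cancellation-free pair can be rescaled, preserving every product $u_kv_k$, so that $\|u\|_1\le\sqrt K$ on $\mathcal U$ and $\|v\|_1\le\sqrt K$ on $\mathcal V$.*

*Proof.* Set to zero, in both sets, every coordinate that vanishes on all of $\mathcal U$. On the remaining coordinates, let $x$ maximize $\sum_k\ln x_k$ over the convex hull of $\{(|u_k|)_k:u\in\mathcal U\}$. All $x_k$ are positive.

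First-order optimality gives $\sum_k|u_k|/x_k\le K$ for $u\in\mathcal U$. Since the pair is cancellation-free, $\sum_kx_k|v_k|\le1$ for $v\in\mathcal V$. Replace $u_k$ by $u_k/(\sqrt Kx_k)$ and $v_k$ by $\sqrt Kx_kv_k$. □

Second, it lets us sparsify both factors simultaneously once their large coordinates are removed.

**Lemma 6.** *Let $1\le\lambda\le N$ and $1\le\mu\le M$. Suppose that all $u\in\mathcal U'$ and $v\in\mathcal V'$ satisfy*
$$\|u\|_1,\|v\|_1\le2\sqrt K,\quad\|u\|_\infty\le\frac{2\lambda}{\sqrt K},\quad\|v\|_\infty\le\frac{2\mu}{\sqrt K},\quad\sum_k|u_kv_k|\le4 .$$
*Then $R_E(\mathcal U',\mathcal V')\le C\tau^{3/2}\sqrt{(N\mu+M\lambda)|E|}$.*

*Proof.* Fix a hypothesis and $\varepsilon\in[|E|^{-1/2},1]$. Put $s=\lceil\lambda\mu/\varepsilon^2\rceil$, and draw $k_1,\dots,k_s$ independently and uniformly from $[K]$. Given these, define the following variables independently:

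- $\xi_{ir}=\operatorname{sgn}(u_{i,k_r})$ with probability $\sqrt K|u_{i,k_r}|/(2\lambda)$, and $\xi_{ir}=0$ otherwise;
- $\eta_{jr}=\operatorname{sgn}(v_{j,k_r})$ with probability $\sqrt K|v_{j,k_r}|/(2\mu)$, and $\eta_{jr}=0$ otherwise.

The assumptions give
$$\mathbb E\,\xi_{ir}\eta_{jr}=\frac{\langle u_i,v_j\rangle}{4\lambda\mu},\quad\mathbb E(\xi_{ir}\eta_{jr})^2\le\frac1{\lambda\mu},\quad\mathbb E|\xi_{ir}|\le\frac1\lambda,\quad\mathbb E|\eta_{jr}|\le\frac1\mu .$$
Thus $\tilde X_{ij}=(4\lambda\mu/s)\sum_r\xi_{ir}\eta_{jr}$ has mean $\langle u_i,v_j\rangle$ and variance at most $16\varepsilon^2$. The expected number of nonzero entries of $(\xi,\eta)$ is at most
$$s(N/\lambda+M/\mu)\le2(N\mu+M\lambda)/\varepsilon^2 .$$

By Markov's inequality, some outcome has squared error at most $48\varepsilon^2|E|$ on $E$ and at most $z=6(N\mu+M\lambda)/\varepsilon^2$ nonzero entries. The matrix $\tilde X$ is determined by $(\xi,\eta)$. So there are at most $(1+2(N+M)s)^z$ such matrices, and $s\le2(NM)^2$. Apply (F3) with $H=C\tau(N\mu+M\lambda)$. □

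**Theorem 2.** *Let $(\mathcal U,\mathcal V)$ be a cancellation-free $(a,b)$-pair in $\mathbb R^K$, for example a non-negative one. With $D$ as in (1), every sample $S$ of size $T$ satisfies*
$$\hat R_S(\mathcal X(\mathcal U,\mathcal V))\le C\tau^4\sqrt{D/T}.$$

*Proof.* By Lemma 2, it suffices to show $R_E(\mathcal U,\mathcal V)\le C\tau^{7/2}\sqrt{D|E|}$. If $|E|\le D$, this follows from $R_E\le|E|$. So let $|E|>D$. Then $D<NM$, and (1) gives
$$N+M\le\Lambda\le D,\qquad KNM\Lambda\le D^3 .$$
Put $\lambda=D/M\in[1,N]$ and $\mu=D/N\in[1,M]$, and rescale as in Lemma 5.

Round the coordinates of each $u\in\mathcal U$ toward zero, to multiples of $\lambda/\sqrt K$. The resulting integer vector has $L_1$ norm at most $K/\lambda$, so there are at most $(2K+1)^{K/\lambda}$ outcomes. Choose one element of $\mathcal U$ for each outcome that occurs, and call the set of these elements $\mathcal U_0$. The representative $\hat u$ of $u$ satisfies $\|u-\hat u\|_\infty\le2\lambda/\sqrt K$.

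Construct $\mathcal V_0\subset\mathcal V$ and $\hat v$ in the same way, using $\mu$. Then
$$\ln|\mathcal U_0|\le\tau KM/D,\qquad\ln|\mathcal V_0|\le\tau KN/D .$$

Let $\mathcal U'=\{u-\hat u:u\in\mathcal U\}$ and $\mathcal V'=\{v-\hat v:v\in\mathcal V\}$. We have
$$\langle u,v\rangle=\langle\hat u,v\rangle-\langle\hat u,\hat v\rangle+\langle u,\hat v\rangle+\langle u-\hat u,v-\hat v\rangle .$$
By the symmetry of the signs and the inclusion $\mathcal V_0\subset\mathcal V$,
$$R_E(\mathcal U,\mathcal V)\le2R_E(\mathcal U_0,\mathcal V)+R_E(\mathcal U,\mathcal V_0)+R_E(\mathcal U',\mathcal V').$$

Both $NMb\ln|\mathcal U_0|$ and $NMa\ln|\mathcal V_0|$ are at most
$$\tau KNM\Lambda/D\le\tau D^2\le\tau D|E| .$$
So Lemma 4 bounds the first two terms by $C\tau^{7/2}\sqrt{D|E|}$. The sets $\mathcal U',\mathcal V'$ satisfy the assumptions of Lemma 6, and $N\mu+M\lambda=2D$. This bounds the third term. □

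Replacing $\mathcal U$ by $\mathcal U\cup-\mathcal U$ preserves the assumptions of Theorem 2. Theorem 1 therefore gives the following.

**Corollary 3.** *Under the assumptions of Theorem 2, each of the following holds with probability at least $1-\delta$.*

*(i) For an $L$-Lipschitz loss with values in $[0,1]$, the expected loss of every hypothesis exceeds its empirical loss by at most*
$$CL\tau^4\sqrt{D/T}+C\sqrt{\ln(2/\delta)/T}.$$

*(ii) If $X$ belongs to the class, every hypothesis that agrees with the sample has expected squared error at most $C(\tau^8D\ln^3(3T)+\ln(2/\delta))/T$.*

If $\Lambda^2\ge KNM$, then $D\le2\Lambda$, so the one-sided costs simply add. This holds whenever $ab\ge K$.

For example, the unit balls of $L_1$ and $L_\infty$ form a cancellation-free pair with $b=K$ and, by (F1), $a=2\ln(2K)$. We obtain $D=O(N\log K+MK)$, which is the quantity in [3].

### 4.3 Matrix Factorization with Signed Factors

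Lemma 4 allows cancellation, so only the reduction to a finite set has to change.

**Theorem 4.** *For every $(a,b)$-pair in $\mathbb R^K$ and every sample of size $T$, we have $\hat R_S(\mathcal X(\mathcal U,\mathcal V))\le C\tau^4\sqrt{\min\{NM,D_1,D_2\}/T}$, where*
$$D_1=\Lambda+\big(KNM\,ab(N+M)\big)^{1/3},\qquad D_2=\Lambda+\big(KNM\min\{a,b\}\big)^{1/2}.$$

*Proof.* We show $R_E\le C\tau^{7/2}\sqrt{D'|E|}$ for each $D'\in\{NM,D_1,D_2\}$, and then apply Lemma 2. As before, we may assume $|E|>D'$, which excludes $D'=NM$. Projecting onto the span of $\mathcal V$, we may assume that $\mathcal V$ spans $\mathbb R^K$.

For $D_1$, take $\nu$ from (F6) and put $\varepsilon^2=D_1/(K(N+M))$. Let $\mathcal U_0$ be the $\varepsilon$-net of Lemma 1, and let $\hat u$ be the net point nearest to $u$. Write
$$\langle u,v\rangle=\langle\hat u,v\rangle+\langle\Sigma_\nu^{1/2}(u-\hat u),\Sigma_\nu^{-1/2}v\rangle .$$
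The two vectors in the last term have Euclidean norms at most $\varepsilon$ and $\sqrt K$. By (F5), this term contributes at most $C\sqrt{D_1|E|}$. Lemma 4 handles the first term, because $NMb\ln|\mathcal U_0|\le CNMab/\varepsilon^2\le CD_1^2$.

For $D_2$, assume $b\le a$ by symmetry. The set $\mathcal U$ lies in the unit ball of the norm $\max_{v\in\mathcal V}|\langle\cdot,v\rangle|$. By volume comparison, it contains an $(NM)^{-1/2}$-net $\mathcal U_0$ for this norm with $\ln|\mathcal U_0|\le K\tau$. Passing to the net changes $R_E$ by at most $|E|/\sqrt{NM}\le\sqrt{|E|}$. Lemma 4 now applies with $NMb\ln|\mathcal U_0|\le\tau D_2^2$. □

## 5. A Matching Lower Bound

We construct a pair that expresses every binary matrix of a given size, although its one-sided complexities are small.

**Lemma 7.** *Let $n,m,q\ge1$ be integers and $K_0=2nq$. There are a finite subset $\mathcal U$ of the probability simplex in $\mathbb R^{K_0}$ and a set $\mathcal V\subset\{0,1\}^{K_0}$ with the following properties.*

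*(i) Every $Y\in\{0,1\}^{n\times m}$ equals $(\langle u_i,v_j\rangle)_{ij}$ for some $u_i\in\mathcal U$ and $v_j\in\mathcal V$.*

*(ii) $a_*\le2\ln(2K_0)$ and $b_*\le C\big(nm/q+\ln(3K_0m)\big)$.*

*Proof.* Index the coordinates by $(s,i,x)\in[q]\times[n]\times\{0,1\}$. For each of the $Q=2^{nm}$ matrices $Y$, draw an independent uniform key $\kappa_Y\in\{0,1\}^{q\times n}$. With $\oplus$ denoting addition modulo 2, define
$$u_{Y,i}=\frac1q\sum_{s=1}^qe_{(s,i,\kappa_Y(s,i))},\qquad v_{Y,j}(s,i,x)=Y_{ij}\oplus\kappa_Y(s,i)\oplus x .$$
Let $\mathcal U$ and $\mathcal V$ consist of all these vectors. Then $\langle u_{Y,i},v_{Y,j}\rangle=Y_{ij}$, which is (i). The bound on $a_*$ follows from $\|u\|_1=1$ and (F1).

It remains to choose keys for which $b_*$ is small. Put $t=4K_0^2$. For an index sequence $\omega=((Y_1,i_1),\dots,(Y_t,i_t))$, let
$$G_\omega=\frac1{\sqrt t}\sum_{k=1}^tg_k\,u_{Y_k,i_k},$$
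where the $g_k$ are independent standard Gaussians. By Lemma 1(ii), it suffices to bound $\mathbb E_g\max_{v\in\mathcal V}|\langle G_\omega,v\rangle|$ for all $\omega$ simultaneously.

*Choosing the keys.* Let $\tilde v_{Y,j}=v_{Y,j}-\frac12\mathbf 1$. For a fixed $z\ne0$,
$$\langle z,\tilde v_{Y,j}\rangle=\frac12\sum_{s,i}\pm\,(z_{(s,i,0)}-z_{(s,i,1)}),$$
where the signs are independent and uniform over the choice of $\kappa_Y$. The variance is at most $\|z\|_2^2/2$.

For $Y\notin\{Y_1,\dots,Y_t\}$, define
$$\psi_\omega(Y)=\sum_{j=1}^m\mathbb E_g\exp\Big(\frac{\langle G_\omega,\tilde v_{Y,j}\rangle^2}{2\|G_\omega\|_2^2}\Big).$$
Condition on the keys of $Y_1,\dots,Y_t$. The variables $\psi_\omega(Y)$ are then independent, and by (F1) each has mean at most $2m$. Call $Y$ *bad for $\omega$* if $\psi_\omega(Y)>2mQ^2$. This has probability at most $Q^{-2}$.

The probability that at least $3t$ matrices are bad for $\omega$ is thus at most $Q^{3t}Q^{-6t}=Q^{-3t}$. There are only $(nQ)^t\le Q^{2t}$ sequences $\omega$. So we can fix keys for which every $\omega$ has fewer than $3t$ bad matrices.

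*Bounding the average.* Fix $\omega$. Call $Y$ *exceptional* if it is bad or is one of $Y_1,\dots,Y_t$. The exceptional matrices account for at most $4tm$ item vectors. Each $\langle G_\omega,v\rangle$ has variance at most 1, so these vectors contribute at most $\sqrt{2\ln(8tm)}$ by (F1).

If other matrices exist, let $W$ be the maximum of $\langle G_\omega,\tilde v_{Y,j}\rangle^2/\|G_\omega\|_2^2$ over their item vectors. Jensen's inequality gives
$$\exp(\mathbb E_gW/2)\le Q\cdot2mQ^2,$$
so $\mathbb E_gW\le Cnm$. Moreover, $\mathbb E_g\|G_\omega\|_2^2=1/q$, and $\langle G_\omega,\mathbf 1\rangle$ is a standard Gaussian. By the Cauchy–Schwarz inequality, these item vectors contribute at most $C\sqrt{nm/q}+1/2$.

Adding the two contributions proves (ii). □

**Theorem 5.** *Let $N,M,K\ge1$ and $1\le a,b\le K$, and let $D$ be given by (1). There is a $(C(a+\tau),C(b+\tau))$-pair, with one set in the probability simplex of $\mathbb R^K$ and the other in $\{0,1\}^K$, whose class $\mathcal X$ has the following properties.*

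*(i) There is a set $E$ of at least $D/64$ positions on which $\mathcal X$ realizes every $\{0,1\}$-pattern.*

*(ii) For every $T\ge1$, some sample of size $T$ has $\hat R_S(\mathcal X)\ge c\min\{1,\sqrt{D/T}\}$.*

*(iii) If $D\ge128$, then for every $T\ge1$ and every learner there are $X\in\mathcal X$ and a distribution $P$ for which the expected squared error is at least $c\min\{1,D/T\}$. The learner may be randomized and may output any matrix.*

*Proof.* (i) Transposing if necessary, assume $Mb\ge Na$. Put
$$D_0=\min\big\{NM,\ \max\{Mb,(KNM^2b)^{1/3}\}\big\}.$$
Then $D\le4D_0$ and $D_0\ge\max\{N,M\}$. Let $n=\max\{1,\lfloor D_0/(2M)\rfloor\}$ and $m=\lfloor D_0/N\rfloor$, so that
$$\frac{D_0}{4M}\le n\le\frac{D_0}M,\qquad\frac{D_0}{2N}\le m\le\frac{D_0}N .$$
We first find a pair that expresses every $n\times m$ binary matrix.

If $D_0\le Mb$, then $n\le b\le K$. Take $\mathcal U=\{e_1,\dots,e_n\}$ and $\mathcal V=\{0,1\}^n$. This is a $(2\ln(2n),n)$-pair.

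Otherwise $D_0^3\le KNM^2b$. Since $N/M\le b$,
$$1\le b<D_0/M\le(Kb^2)^{1/3}\le K .$$
Hence $K\ge2$ and $2n\le K$. Apply Lemma 7 with $q=\lfloor K/(2n)\rfloor\ge K/(4n)$. Then
$$\frac{nm}q\le\frac{4n^2m}K\le\frac{4D_0^3}{KNM^2}\le4b .$$

In both cases, padding with zero coordinates gives a pair in $\mathbb R^K$ with the stated parameters.

Now choose $\lfloor NM/D_0\rfloor$ blocks of size $n\times m$, with disjoint sets of rows and disjoint sets of columns, and let $E$ be their union. The blocks can be filled independently, and
$$|E|\ge\frac{NM}{2D_0}\cdot\frac{D_0}{4M}\cdot\frac{D_0}{2N}=\frac{D_0}{16}\ge\frac D{64}.$$

(ii) Spread the $T$ observations as evenly as possible over $E$, and let $\xi_e$ be the sum of the signs at $e$. By (i), $T\hat R_S\ge\frac12\sum_e\mathbb E|\xi_e|$. This equals $T/2$ if $T\le|E|$. Otherwise it is at least $c\sqrt{|E|T}$ by (F1).

(iii) Let $r=\min\{|E|-1,T\}$. Let $P$ give mass $1/(2T)$ to each of $r$ positions of $E$, and the remaining mass to one further position of $E$. Choose the pattern on $E$ uniformly at random.

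Each of the $r$ positions is unobserved with probability at least $1/2$. In that event its value is independent of the sample, so any prediction has expected squared error at least $1/4$. The average error is therefore at least $r/(16T)$, and some pattern attains at least this average. □

If $a$ and $b$ are at least a sufficiently large constant multiple of $\tau$, we may apply Theorem 5 to $a/(2C)$ and $b/(2C)$. This gives an $(a,b)$-pair and changes $D$ by only a constant factor. In this range, Theorem 2 and Corollary 3(ii) are therefore optimal up to logarithms, in the worst case over non-negative $(a,b)$-pairs.

The lower bound also holds for convex constraints. Taking convex hulls changes neither $a_*$ nor $b_*$, since the left sides of (2) and (3) are convex in each vector.

In the same range, Theorem 4 is optimal up to logarithms whenever $ab(N+M)=\tilde O(\Lambda)$. This includes polylogarithmic $a$ and $b$ with any $N,M$. It also includes $N=M$ with only one of $a,b$ polylogarithmic. In these cases, restricting to non-negative factors improves the worst-case complexity by at most logarithmic factors.

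Theorem 5 concerns the worst pair. The term $\Lambda$ is also necessary for each individual pair, under the following assumptions.

**Theorem 6.** *Let $\mathcal U,\mathcal V\subset\mathbb R^K$ be compact sets containing the origin, and let $N,M\ge4K^2$. For all sufficiently large $T$, some sample satisfies*
$$\hat R_S(\mathcal X(\mathcal U,\mathcal V))\ge c\sqrt{(Na_*+Mb_*)/T}.$$

*Proof.* Assume $Na_*\ge Mb_*$ and $a_*>0$. Assign to the first $t=4K^2$ items the vectors of Lemma 1(ii), with empirical distribution $\nu$. Observe each user on each of these items $r=\lfloor T/(Nt)\rfloor$ times. The remaining observations can be placed anywhere, since by Jensen's inequality they cannot decrease the expected supremum.

Optimizing the users separately and applying the central limit theorem gives
$$T\hat R_S\ge N\sqrt{rt}\,\Big(\mathbb E\sup_{u\in\mathcal U}\langle u,G_\nu\rangle-o(1)\Big).$$
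Since $0\in\mathcal U$ and $G_\nu$ is symmetric, the expectation is at least $w(\nu)/2\ge c\sqrt{a_*}$. □

Consider any non-negative pair as in Theorem 6, scaled so that its largest prediction is 1. If $(Na_*+Mb_*)^2\ge KNM$, then Theorems 2 and 6 determine its worst-sample Rademacher complexity, for large $T$ and up to logarithms.

## 6. Conclusion

We bounded the complexity of non-negative matrix factorization under arbitrary row constraints in terms of its two one-sided linear problems. Learning the factors jointly costs their sum $\Lambda$ plus an interaction term $(KNM\Lambda)^{1/3}$, capped at the number of entries. For one-sided complexities above a logarithmic threshold, this is optimal in the worst case up to logarithmic factors.

For signed factors, our upper and lower bounds differ when $ab(N+M)$ is much larger than $\Lambda$. We do not know whether cancellation can make learning harder in that regime. It also remains open to reduce the logarithmic factors, and to determine the interaction term for an individual pair of constraint sets.
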